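# PINN versus SSBE under a Path-Norm Bound: Sharp Stability Exponents in Elliptic PDE Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sobolev-Stable Boundary Enforcement (SSBE) loss of Zhou, Chen, Luo and Xiang bounds the squared $H^1$ error linearly, whereas the standard PINN loss does not. The a priori theory of SSBE is set in a path-norm ball of two-layer ReLU³ networks. We determine how far apart the two losses are in that ball. Consider a uniquely solvable elliptic Dirichlet problem with Lipschitz leading coefficients and a Barron solution. On every bounded Lipschitz domain, a standard population loss $\mathcal R$ gives a squared $H^1$ error $O(\mathcal R^{6/7})$. For the operators $-\Delta+c(x)$, we show that $6/7$ is optimal on convex polytopes and planar domains, while on the ball in $\mathbb R^d$ the optimal exponent is $(d+10)/(d+12)$. For these operators we determine the modulus of stability, up to constants, on smooth convex domains of finite type and on convex or subanalytic Lipschitz domains in $\mathbb R^3$. It is governed by the largest $(d-2)$-dimensional convex set that fits in a thin neighborhood of the boundary. The same quantity gives the optimal $H^2$ bounds for both losses, with the domain assumed convex or $C^{1,1}$ in the case of SSBE.

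## 1. Introduction

Physics-informed neural networks (PINNs) [2] solve a boundary value problem by minimizing the squared residuals of the equation and of the boundary condition. Applications often require the gradient of the solution, so the relevant error is measured in $H^1$. The usual $L^2$ boundary penalty is too weak to bound this error linearly. Zhou, Chen, Luo and Xiang [1] illustrate the failure with oscillating harmonic functions on the disc, and their SSBE loss repairs it by also penalizing tangential derivatives. They then prove a priori estimates for two-layer ReLU³ networks of bounded path norm.

These two parts of [1] concern different classes of functions. The counterexample has no norm constraint, while the a priori estimates need one. We ask how much of the counterexample survives the constraint, and hence how much the tangential penalty gains.

**Problem Settings.** Let $u$ solve $\mathcal Lu=f$ in $\Omega\subset\mathbb R^d$ and $u=g$ on $\partial\Omega$. Up to fixed weights, the population losses are

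$$
\mathcal R_\tau(v)=\|\mathcal Lv-f\|_{L^2(\Omega)}^2+\|v-g\|_{H^\tau(\partial\Omega)}^2,
$$

with $\tau=0$ for the standard PINN and $\tau=1$ for SSBE. We seek the largest $\theta$ such that

$$
\|v-u\|_{H^r(\Omega)}^2\le C\,\mathcal R_\tau(v)^{\theta}
$$

whenever $u$ and $v$ lie in a fixed ball of the Barron space. For SSBE and $r=1$, the exponent $\theta=1$ is proved in [1]. In the other cases with $r\in\{1,2\}$, the answer depends on the shape of $\Omega$.

| Domain | $\gamma$ | PINN, $H^1$ | PINN, $H^2$ | SSBE, $H^2$ |
|---|---|---|---|---|
| Convex polytope, or smooth planar domain | $0$ | $\frac67$ | $\frac47$ | $\frac45$ |
| Solid torus in $\mathbb R^3$ | $\frac14$ | $\frac{25}{29}$ | $\frac{17}{29}$ | $\frac{17}{21}$ |
| $\ell^4$ ball in $\mathbb R^d$ | $\frac{d-2}4$ | $\frac{d+22}{d+26}$ | $\frac{d+14}{d+26}$ | $\frac{d+14}{d+18}$ |
| Euclidean ball in $\mathbb R^d$ | $\frac{d-2}2$ | $\frac{d+10}{d+12}$ | $\frac{d+6}{d+12}$ | $\frac{d+6}{d+8}$ |

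*Table 1. Optimal exponents for ReLU³ networks and $\mathcal L=-\Delta+c(x)$. The largest $(d-2)$-dimensional convex set within distance $h$ of $\partial\Omega$ has volume of order $h^\gamma$.*

Without a norm constraint, on smooth domains, the standard loss controls the $H^s$ error exactly when $s\le1/2$ [3, 4, 5]. Known remedies include fractional boundary norms [8] and trial functions adapted to the boundary [9]. The result closest to ours is Remark 10 of Müller and Zeinhofer [4], which follows [6]. It interpolates with an $H^2$ bound and gives the exponent $2/3$ for the $H^1$ error. Interpolation against Barron-type norms also appears in [7], without a differential equation. A ReLU³ neuron whose kink crosses $\Omega$ belongs to $H^s$ only for $s<7/2$. Interpolation between Sobolev norms therefore cannot pass $5/6$, and it does not detect the geometry of the boundary. The works [10, 11, 12] address a different question, namely whether Barron data have a Barron solution.

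Our contributions are as follows.

- **A counterexample inside the Barron ball.** On every bounded Lipschitz domain we construct harmonic errors that give lower bounds for both losses, for $\mathcal L=-\Delta+c(x)$.
- **Stability beyond interpolation.** For elliptic operators with Lipschitz leading coefficients, the standard loss has exponent at least $6/7$ on every bounded Lipschitz domain. On the domains of Definition 2.2, our upper bound matches the counterexample up to constants.
- **Consequences for training.** For a Barron solution, a path-norm constrained minimizer of the standard empirical loss, with width $m$ and $N$ interior and boundary samples, has squared $H^1$ error $\widetilde O((m^{-1}+N^{-1})^{6/7})$ with high probability.

The main new step is a bilinear estimate. Up to the residual, the energy of the error is expressed by a quadratic form that vanishes on parallel neurons. Two nonparallel neurons interact only near the intersection of their kinks, which has dimension $d-2$, and only where that intersection grazes the boundary.

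Several ingredients are classical. Our form is a higher-order version of the Miranda–Talenti expression $|D^2u|^2-(\Delta u)^2$ (see [14]), used in the spirit of Klainerman's null forms [15]. We also use Calderón's reproducing formula with kernels supported in a cone [16], the derivative bounds for convex functions of finite type from [17], and the Radon representation of networks [13, 18]. The counterexample is of Knapp type.

Section 2 fixes the setting. Sections 3 and 4 prove the lower and upper bounds, and Section 5 combines them. Section 6 treats finite networks and samples. Three technical lemmas are proved in the appendices.

## 2. Mathematical Setup and Preliminaries

Throughout, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $d\ge2$, and $n=d-2$. A *flat* is an affine subspace of dimension $n$. For a subset $E$ of a flat, $|E|$ denotes its $n$-dimensional measure, which is counting measure when $d=2$. We write

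$$
\Omega_t=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>t\},\qquad K_t=t^{-d}K(\cdot/t),
$$

and $B_t$ for the ball of radius $t$ about the origin. Norms with no domain indicated are taken over $\Omega$. Implied constants may depend on $\Omega$, $\mathcal L$ and the power $k$ of the activation.

### 2.1 Contact with the Boundary

**Definition 2.1 (Contact function).** For $0<h\le1$, let $V(h)$ be the supremum of $|E|$ over all convex subsets $E$ of flats such that $\operatorname{dist}(x,\partial\Omega)\le h$ for every $x\in E$.

The function $V$ is nondecreasing, and $h^n\lesssim V(h)\lesssim1$.

**Definition 2.2 (Admissible domain).** We call $\Omega$ *admissible* if one of the following holds.

- **(a)** $\partial\Omega$ contains a convex set of dimension $d-2$. This includes all planar domains and all convex polytopes.
- **(b)** $d=3$, and $\Omega$ is convex or subanalytic. This includes semialgebraic domains and domains with real-analytic boundary.
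- **(c)** $d\ge3$ and $\Omega=D_0\setminus(\overline D_1\cup\dots\cup\overline D_l)$ with $l\ge0$. Each $D_i$ is a bounded open convex set with $C^\infty$ boundary, and no line has contact of infinite order with $\partial D_i$. The sets $\overline D_1,\dots,\overline D_l$ are disjoint subsets of $D_0$.

We set $\Phi=V$ if $\Omega$ is admissible, and $\Phi\equiv1$ otherwise.

### 2.2 PDEs and Assumptions

**Assumption 1.** The operator is

$$
\mathcal Lv=-\operatorname{div}(A\nabla v)+\mathbf b\cdot\nabla v+cv,
$$

where $A$ is symmetric, uniformly elliptic and Lipschitz on $\overline\Omega$, and $\mathbf b,c$ are bounded. The equation $\mathcal Lv=0$ has only the trivial solution in $H_0^1(\Omega)$.

This assumption is in force throughout. For an error $e=v-u$, put

$$
\mathcal E_\tau(e)=\|\mathcal Le\|_{L^2}+\|e\|_{H^\tau(\partial\Omega)},
$$

so that $\mathcal R_\tau(v)\asymp\mathcal E_\tau(v-u)^2$. The Fredholm alternative gives

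$$
\|e\|_{H^1}\lesssim\|\mathcal Le\|_{L^2}+\|e\|_{H^{1/2}(\partial\Omega)}.\tag{2.1}
$$

The next assumption is used only for the $H^2$ bound for SSBE.

**Assumption 2.** For all $e\in H^2(\Omega)$, $\|e\|_{H^{3/2}}\lesssim\mathcal E_1(e)$.

It holds on $C^{1,1}$ domains, by interpolation between the $H^1$ and $H^2$ solvability of the Dirichlet problem [14, Ch. 2]. It also holds when $\Omega$ is convex and $\mathcal L=-\Delta+c$. In that case, subtract the $H^2\cap H^1_0$ solution of $\Delta z=\Delta e$ [14, Ch. 3]. The remainder is harmonic, and its $H^{3/2}$ norm is bounded by the $H^1(\partial\Omega)$ norm of its trace [19].

### 2.3 Barron Space

Fix an integer $k\ge2$ and let $\sigma(s)=\max(s,0)^k/k!$. The choice in [1] is $k=3$. The path norm of a network $\sum_j a_j\sigma(w_j\cdot x+\beta_j)$ is $\sum_j|a_j|\,|(w_j,\beta_j)|^k$.

**Definition 2.3 (Barron norm).** The norm $\|v\|_{\mathcal B}$ is the infimum of the total variation $\|\mu\|$ over signed measures $\mu$ on the unit sphere $S^d\subset\mathbb R^{d+1}$ such that

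$$
v(x)=\int_{S^d}\sigma(w\cdot x+\beta)\,d\mu(w,\beta)\qquad(x\in\Omega).\tag{2.2}
$$

The Barron norm of a network is at most its path norm. The solution associated with a Barron pair $(f,g)$ in [1] has Barron norm at most the norm of the pair, by Cauchy–Schwarz. Since $k\ge2$, we have $\|v\|_{H^2}\lesssim\|v\|_{\mathcal B}$.

**Definition 2.4 (Modulus of stability).** For $\tau\in\{0,1\}$ and $r\in\{1,2\}$,

$$
\omega_{\tau,r}(\varepsilon)=\sup\{\|e\|_{H^r}:\ \|e\|_{\mathcal B}\le1,\ \mathcal E_\tau(e)\le\varepsilon\}.
$$

We need one lemma on rescaled profiles, proved in Appendix A.

**Lemma 2.5.** Let $G:\mathbb R^d\to\mathbb R$ satisfy $|D^\alpha G(x)|\le C_\alpha(1+|x|)^{-d-3}$ for every $\alpha$. If $0<h\le1$, $x_0\in\mathbb R^d$, and $T$ is linear with $\|T\|\le1/h$, then

$$
\|G(T(\cdot-x_0))\|_{\mathcal B}\le Ch^{-k}.
$$

The constant depends only on $\Omega$, $k$ and the $C_\alpha$.

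## 3. Failure of Linear Stability inside the Barron Ball

**Theorem 3.1 (Lower bound).** Let $\Omega$ be any bounded Lipschitz domain and $\mathcal L=-\Delta+c(x)$. For every sufficiently small $h>0$ there is a function $e_h$, harmonic in $\Omega$, such that $\|e_h\|_{\mathcal B}\le1$ and

$$
\mathcal E_\tau(e_h)\le h^{k+\frac12-\tau}V(h)^{1/2}\quad(\tau=0,1),\qquad
\|e_h\|_{H^r}\gtrsim h^{k+1-r}V(h)^{1/2}\quad(r=1,2).
$$

*Proof.* We spread a multipole over an $n$-dimensional box lying just outside $\Omega$.

**Choice of the box.** Take $E$ as in Definition 2.1 with $|E|\ge V(h)/2$. By John's theorem, $E$ contains a rectangular box of comparable volume. Shrink this box by a fixed factor, so that its concentric double lies in $E$ and well inside one Lipschitz chart. Then lengthen every half-side shorter than $h$ to length $h$. The double of the new box is within $O(h)$ of $\partial\Omega$.

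Translate the box outward, in the vertical direction of the chart, by a sufficiently large fixed multiple of $h$. We obtain a box $R$, with half-sides $L_i\in[h,1]$, and a vector $\mathbf a$ such that

$$
|R|\gtrsim V(h),\qquad \operatorname{dist}(2R,\Omega)\ge h,\qquad R+\mathbf a+B_h\subset\Omega,\qquad|\mathbf a|\lesssim h.\tag{3.1}
$$

Choose orthonormal coordinates $x=(y,z)\in\mathbb R^n\times\mathbb C$ in which $R=\prod_i[-L_i,L_i]\times\{0\}$. Write $y/L=(y_i/L_i)_i$. When $d=2$, the variable $y$ and all integrals over it are absent.

**Example construction.** Let $p=d+3$. The function $H(y,z)=z^p|x|^{-2p-n}$ is the Kelvin transform of $z^p$, so it is harmonic away from the origin. Let $H^\sharp$ be its product with a smooth cutoff that vanishes near $0$ and equals $1$ for $|x|\ge1$. Fix $\psi\in C_c^\infty((-2,2)^n)$ with $\psi\ge0$ and $\psi=1$ on $[-1,1]^n$. Define

$$
v(y,z)=h^{-n}\int_{\mathbb R^n}H^\sharp\Big(\frac{y-y'}h,\frac zh\Big)\psi(y'/L)\,dy'.
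$$

By (3.1), $H^\sharp$ may be replaced by $H$ when $x\in\Omega$. Thus $v$ is harmonic in $\Omega$.

**Upper estimates.** We have $v(y,z)=G(y/L,z/h)$, where

$$
G(Y,Z)=\int_{\mathbb R^n}H^\sharp(s,Z)\,\psi\big((Y_i-hs_i/L_i)_i\big)\,ds.
$$

All derivatives of $H^\sharp$ are $O((1+|s|+|Z|)^{-p-n})$. Since $h/L_i\le1$, the integrand vanishes unless $|s|\ge|Y|-2\sqrt n$. Hence

$$
|D^\alpha G(Y,Z)|\le C_\alpha(1+|Y|+|Z|)^{-p},
$$

uniformly in $h$ and $R$. Lemma 2.5 bounds the Barron norms of $\operatorname{Re}v$ and $\operatorname{Im}v$ by $Ch^{-k}$.

Moreover, $|v|+h|\nabla v|\lesssim\varpi$, where $\varpi=(1+|y/L|+|z|/h)^{-p}$. The function $\varpi$ varies by a bounded factor on each cube of side $h$, and such a cube carries surface measure $O(h^{d-1})$ of $\partial\Omega$. Therefore

$$
\int_{\mathbb R^d}\varpi^2\lesssim h^2|R|,\qquad
\int_{\partial\Omega}\varpi^2\lesssim h^{-1}\int_{\mathbb R^d}\varpi^2\lesssim h|R|.
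$$

As $\mathcal Lv=cv$, it follows that

$$
\|v\|_{L^2}\lesssim h|R|^{1/2},\qquad \mathcal E_\tau(v)\lesssim h^{\frac12-\tau}|R|^{1/2}.\tag{3.2}
$$

**Lower estimates.** Consider the points of $R+\mathbf a+\{(0,z):|z|<h\}$ whose last coordinate has modulus at least $h/2$. They lie in $\Omega$ and form a set of volume at least $\frac34\pi h^2|R|$.

At such a point, $|z|\asymp h$, and the points $(y',0)\in R$ within $O(h)$ of it have measure $\gtrsim h^n$. The integrand defining $v$ is $z^p$ times a nonnegative function of $y$, $y'$ and $|z|$. There is no cancellation, so $|v|\gtrsim1$. Differentiating with respect to $\arg z$ gives $|\nabla v|\ge p|v|/|z|\gtrsim h^{-1}$. Thus $\|\nabla v\|_{L^2}\gtrsim|R|^{1/2}$.

Replace $v$ by its real or imaginary part so that this inequality persists. By (3.2) and $\|v\|_{H^1}^2\lesssim\|v\|_{L^2}\|v\|_{H^2}$, we also get $\|v\|_{H^2}\gtrsim h^{-1}|R|^{1/2}$.

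Finally, $V(h)/|R|\lesssim1$. A sufficiently small fixed multiple of $h^k(V(h)/|R|)^{1/2}v$ therefore has all the required properties. ∎

Since $\|e_h\|_{H^1}/\mathcal E_0(e_h)\gtrsim h^{-1/2}$, the path-norm bound does not restore linear stability on any bounded Lipschitz domain.

## 4. Stability Analysis in the Barron Ball

**Theorem 4.1 (Upper bound).** Under Assumption 1, for all $e$ with $\|e\|_{\mathcal B}<\infty$ and all $0<h\le1$,

$$
\|e\|_{H^1}+h\|e\|_{H^2}\lesssim\|\mathcal Le\|_{L^2}+h^{-1/2}\|e\|_{L^2(\partial\Omega)}+h^k\Phi(h)^{1/2}\|e\|_{\mathcal B}.\tag{4.1}
$$

If Assumption 2 also holds, then

$$
\|e\|_{H^2}\lesssim h^{-1/2}\mathcal E_1(e)+h^{k-1}\Phi(h)^{1/2}\|e\|_{\mathcal B}.\tag{4.2}
$$

### 4.1 Technical Lemmas

Fix an integer $M$ with $2M\ge d+k$; in particular, $M\ge2$. The geometry enters through the following cutoffs, constructed in Appendix B.

**Lemma 4.2 (Boundary cutoffs).** There are $c_0\in(0,1)$ and, for all small $t>0$, functions $W_t\in C_c^\infty(\Omega_{c_0t})$ with $0\le W_t\le1$ and $W_t=1$ on $\Omega_t$, such that

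$$
\Big|\int_P(t\partial_\nu)^{d-1}(\zeta W_t)\Big|\le C_\zeta\,\Phi(t)
$$

for every $\zeta\in C_c^\infty(\mathbb R^d)$, every flat $P$ and every unit vector $\nu$.

The next lemma is a form of a standard square function estimate. Appendix C gives a proof.

**Lemma 4.3 (Square function).** There are a small $t_0>0$ and a finite set $\mathcal K\subset C_c^\infty(B_{c_0})$ such that every $e\in H^2_{\mathrm{loc}}(\mathbb R^d)$ satisfies

$$
\|e\|_{H^2}^2\lesssim\|e\|_{H^1}^2+\sum_{K\in\mathcal K}\int_0^{t_0}t^{4M-4}\|D^{2M}(e*K_t)\|_{L^2(\Omega_t)}^2\,\frac{dt}t.
$$

For a constant matrix $A_*=A(x_*)$ with $x_*\in\overline\Omega$, define

$$
\Sigma(\xi,\xi')=(\xi\cdot A_*\xi')^2-(\xi\cdot A_*\xi)(\xi'\cdot A_*\xi'),
$$

$$
Q_{A_*}(U,U')(x)=\Sigma(\nabla_x,\nabla_{x'})^M\big[U(x)U'(x')\big]\Big|_{x'=x}.
$$

Expand $\Sigma^M$ by the binomial theorem. The first term contributes $\langle A_*^{\otimes2M}D^{2M}U,D^{2M}U\rangle$ to $Q_{A_*}(U,U)$. Every other term contains the factor $(\xi\cdot A_*\xi)(\xi'\cdot A_*\xi')$, and so contributes a quadratic expression in $D^{2M-2}(A_*:D^2U)$. Thus, for smooth real $U$,

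$$
|D^{2M}U|^2\le C_1Q_{A_*}(U,U)+C_2|D^{2M-2}(A_*:D^2U)|^2,\tag{4.3}
$$

with positive constants independent of $x_*$.

**Lemma 4.4 (Interaction of two neurons).** Let $\phi=\sigma(w\cdot x+\beta)$ and $\phi'=\sigma(w'\cdot x+\beta')$, where $(w,\beta),(w',\beta')\in S^d$. For $K\in\mathcal K$, $\zeta\in C_c^\infty(\mathbb R^d)$ and small $t$,

$$
\Big|\int\zeta W_t\,Q_{A_*}(\phi*K_t,\phi'*K_t)\,dx\Big|\le C_\zeta\,t^{2k+2-4M}\Phi(t).
$$

*Proof.* Constant neurons contribute zero. By homogeneity we may assume $|w|=|w'|=1$, with arbitrary biases.

Let $a_w(s)=\int_{w\cdot x=s}K$. These functions are supported in $[-1,1]$, and each of their derivatives is bounded uniformly in $w$. Put

$$
y_1=(w\cdot x+\beta)/t,\qquad y_2=(w'\cdot x+\beta')/t,\qquad j=2M-k-1\ge d-1.
$$

Then $\phi*K_t=t^k(\sigma*a_w)(y_1)$. Since $\sigma^{(k+1)}$ is the Dirac mass,

$$
Q_{A_*}(\phi*K_t,\phi'*K_t)=t^{2k-4M}\,\Sigma(w,w')^M\,a_w^{(j)}(y_1)\,a_{w'}^{(j)}(y_2).
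$$

If $\vartheta$ is the angle between $w$ and $w'$, then

$$
|\Sigma(w,w')|=|A_*^{1/2}w\wedge A_*^{1/2}w'|^2\lesssim\sin^2\vartheta.
$$

In particular, parallel neurons contribute zero.

Suppose $\sin\vartheta\ne0$. Let $p_1,p_2$ be the basis of $\operatorname{span}(w,w')$ dual to $w,w'$. Then $|p_1|=|p_1\wedge p_2|=1/\sin\vartheta$. The level sets of $y=(y_1,y_2)$ are the flats $P_y=P_0+ty_1p_1+ty_2p_2$. With $F(y)=\int_{P_y}\zeta W_t$, the integral in the lemma equals

$$
\frac{t^{2k+2-4M}\,\Sigma(w,w')^M}{\sin\vartheta}\int_{[-1,1]^2}a_w^{(j)}(y_1)\,a_{w'}^{(j)}(y_2)\,F(y)\,dy.
$$

Integrate by parts $d-1$ times in $y_1$. Lemma 4.2, with $\nu=p_1/|p_1|$, gives

$$
|\partial_{y_1}^{d-1}F|\le C_\zeta(\sin\vartheta)^{1-d}\Phi(t).
$$

The total angular factor is $(\sin\vartheta)^{2M-d}\le1$. ∎

### 4.2 Proof of the Stability Theorem

**Proposition 4.5.** Fix $r\in[1,2)$. For $0<h\le1$,

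$$
\|e\|_{H^2}\lesssim\|\mathcal Le\|_{L^2}+h^{r-2}\|e\|_{H^r}+h^{k-1}\Phi(h)^{1/2}\|e\|_{\mathcal B}.\tag{4.4}
$$

*Proof.* It suffices to consider $h\le h_0$ for some fixed $h_0>0$, since the case $h=h_0$ implies the rest. Choose a representation (2.2) with $\|\mu\|\le2\|e\|_{\mathcal B}$, and use it to define $e$ on $\mathbb R^d$. We split the integral in Lemma 4.3 at $t=h$.

**Large scales.** On $\Omega_t$, the function $e*K_t$ depends only on $e|_\Omega$. We may therefore replace $e$ by a Sobolev extension $\tilde e\in H^r(\mathbb R^d)$. By Plancherel's theorem, the part $t\ge h$ is at most

$$
h^{2r-4}\int_0^\infty t^{4M-2r}\|D^{2M}(\tilde e*K_t)\|_{L^2(\mathbb R^d)}^2\,\frac{dt}t\lesssim h^{2r-4}\|e\|_{H^r}^2.\tag{4.5}
$$

**Small scales.** Let $\ell>0$ be a radius to be chosen. Take points $x_i\in\overline\Omega$ and nonnegative $\zeta_i\in C_c^\infty(B(x_i,\ell))$ with $\sum_i\zeta_i=1$ on $\overline\Omega$. We can arrange that the overlap of the balls $B(x_i,2\ell)$ is bounded in terms of $d$ alone. Set

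$$
A_i=A(x_i),\qquad F_i=\mathbf 1_{\Omega\cap B(x_i,2\ell)}\,A_i:D^2e.
$$

Assumption 1 gives

$$
\sum_i\|F_i\|_{L^2(\mathbb R^d)}^2\le C\big(\|\mathcal Le\|_{L^2}^2+\|e\|_{H^1}^2+\ell^2\|e\|_{H^2}^2\big),\tag{4.6}
$$

with $C$ independent of $\ell$.

For $t\le\ell$, we have $A_i:D^2(e*K_t)=F_i*K_t$ on the support of $\zeta_iW_t$. Apply (4.3) with $A_*=A_i$, multiply by $\zeta_iW_t$, integrate, and sum over $i$. This yields

$$
\|D^{2M}(e*K_t)\|_{L^2(\Omega_t)}^2\le C_1\sum_i\int\zeta_iW_t\,Q_{A_i}(e*K_t,e*K_t)+C_2\sum_i\|D^{2M-2}(F_i*K_t)\|_{L^2(\mathbb R^d)}^2.
$$

In the first sum, expand both copies of $e$ by (2.2). Lemma 4.4 bounds that sum by $C_\ell\,t^{2k+2-4M}\Phi(t)\|\mu\|^2$. Its contribution to the square function is at most

$$
C_\ell\|\mu\|^2\int_0^ht^{2k-2}\Phi(t)\,\frac{dt}t\le C_\ell'\,h^{2k-2}\Phi(h)\|e\|_{\mathcal B}^2,\tag{4.7}
$$

because $k\ge2$ and $\Phi$ is nondecreasing. For the second sum, Plancherel's theorem and $M\ge2$ give

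$$
\int_0^\infty t^{4M-4}\|D^{2M-2}(F_i*K_t)\|_{L^2(\mathbb R^d)}^2\,\frac{dt}t\le C\|F_i\|_{L^2(\mathbb R^d)}^2.\tag{4.8}
$$

Insert (4.5)–(4.8) into Lemma 4.3. The coefficient of $\ell^2\|e\|_{H^2}^2$ is independent of $\ell$. Fix $\ell$ small enough to absorb this term, and take $h_0=\min(\ell,t_0)$. ∎

*Proof of Theorem 4.1.* Inequality (4.2) follows from (4.4) with $r=3/2$ and Assumption 2.

For (4.1), write

$$
X=\|e\|_{H^1}+h\|e\|_{H^2},\qquad Z=h^{-1/2}\|e\|_{L^2(\partial\Omega)}.
$$

The multiplicative trace inequality gives $\|e\|_{H^1(\partial\Omega)}^2\lesssim\|e\|_{H^1}\|e\|_{H^2}\le h^{-1}X^2$. Interpolation on the boundary then gives

$$
\|e\|_{H^{1/2}(\partial\Omega)}\lesssim\|e\|_{L^2(\partial\Omega)}^{1/2}\|e\|_{H^1(\partial\Omega)}^{1/2}\lesssim(ZX)^{1/2}.
$$

Combining (2.1) with (4.4) for $r=1$, we obtain

$$
X\lesssim\|\mathcal Le\|_{L^2}+(ZX)^{1/2}+h^k\Phi(h)^{1/2}\|e\|_{\mathcal B}.
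$$

Young's inequality finishes the proof. ∎

**Remark 4.6.** Take $h=1/\lambda$ in (4.1). The standard loss with boundary weight $\lambda\ge1$ then bounds the squared $H^1$ error linearly, uniformly in $\lambda$, up to an additive term of order $\lambda^{-2k}\Phi(1/\lambda)\|e\|_{\mathcal B}^2$.

## 5. Sharp Stability Exponents

**Theorem 5.1.** Suppose Assumption 1 holds. Let $(\tau,r)$ be $(0,1)$, $(0,2)$ or $(1,2)$, and in the last case suppose Assumption 2 holds as well. Define

$$
\theta_{\tau,r}(\gamma)=\frac{2k+2-2r+\gamma}{2k+1-2\tau+\gamma}.
$$

1. On every bounded Lipschitz domain, $\omega_{\tau,r}(\varepsilon)\lesssim\varepsilon^{\theta_{\tau,r}(0)}$. If $\Omega$ is admissible and $V(h)\lesssim h^\gamma$ with $\gamma\ge0$, then $\omega_{\tau,r}(\varepsilon)\lesssim\varepsilon^{\theta_{\tau,r}(\gamma)}$.
2. If $\Omega$ is admissible and $\mathcal L=-\Delta+c(x)$, then for all small $h$,
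$$
\omega_{\tau,r}\big(h^{k+\frac12-\tau}V(h)^{1/2}\big)\asymp h^{k+1-r}V(h)^{1/2}.
$$
In particular, if $V(h)\asymp h^\gamma$, then $\omega_{\tau,r}(\varepsilon)\asymp\varepsilon^{\theta_{\tau,r}(\gamma)}$ as $\varepsilon\to0$.

*Proof.* If $\|e\|_{\mathcal B}\le1$ and $\mathcal E_\tau(e)\le\varepsilon$, Theorem 4.1 gives in all three cases

$$
\|e\|_{H^r}\lesssim h^{\tau+\frac12-r}\varepsilon+h^{k+1-r}\Phi(h)^{1/2}.
$$

For part 1 with $\varepsilon\le1$, choose $h$ so that $\varepsilon=h^{k+\frac12-\tau+\frac\gamma2}$. For $\varepsilon>1$, use $\|e\|_{H^2}\lesssim1$.

For part 2, take $\varepsilon=h^{k+\frac12-\tau}V(h)^{1/2}$ and use Theorem 3.1 for the reverse inequality. The power law follows by taking $h$ to be a suitable fixed multiple of $\varepsilon^{2/(2k+1-2\tau+\gamma)}$. ∎

The following computations give Table 1.

**Flat pieces.** In case (a) of Definition 2.2, $V\asymp1$, so $\gamma=0$.

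**Positive curvature.** In case (c), suppose every $\partial D_i$ has positive principal curvatures. A segment within distance $h$ of $\partial\Omega$ has length $O(h^{1/2})$, and a tangent disc of radius comparable to $h^{1/2}$ stays within that distance. Hence $\gamma=(d-2)/2$. This covers the ball, with or without spherical holes.

**The $\ell^q$ ball, $q$ even.** Clarkson's inequality bounds the length of such a segment by $O(h^{1/q})$. A disc tangent at a coordinate vector attains this size. Hence $\gamma=(d-2)/q$.

**Real-analytic domains in $\mathbb R^3$.** A compact analytic surface contains no segment. By compactness, the orders of contact of lines with $\partial\Omega$ have a finite maximum $q$. A line attaining this order gives $V(h)\gtrsim h^{1/q}$.

Conversely, the signed distance $\varrho$ satisfies $\sum_{j=1}^q|\partial_\eta^j\varrho|\gtrsim1$ near $\partial\Omega$, for all unit vectors $\eta$. If $|\varrho|\le h$ on a short segment of length $s$, Taylor's formula and equivalence of norms on polynomials give $s^q\lesssim h+s^{q+1}$. Hence $\gamma=1/q$. The torus is a quartic surface, and a line tangent to its top circle has contact of order four, so $\gamma=1/4$.

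**Remark 5.2 (The ball is extremal).** Every $C^{1,1}$ domain has $V(h)\gtrsim h^{n/2}$. Multiply $e_h$ by a small multiple of $(h^{n/2}/V(h))^{1/2}$. For $\mathcal L=-\Delta+c$ this gives $\omega_{\tau,r}(\varepsilon)\gtrsim\varepsilon^{\theta_{\tau,r}(n/2)}$, whether or not the domain is admissible. Thus no $C^{1,1}$ domain has better exponents than the ball.

## 6. Error Analysis: Finite Networks and Samples

Let $k=3$, and let $\mathcal N_{m,B}$ be the set of networks of width at most $m$ and path norm at most $B$. Put $\theta=(6+\gamma)/(7+\gamma)$. Here $\gamma=0$ for a general Lipschitz domain, and any $\gamma\ge0$ with $V(h)\lesssim h^\gamma$ is allowed for an admissible one. Constants may now depend on $B$.

Sample $N\ge2$ independent uniform points $x_i\in\Omega$ and $N$ independent uniform points $x_i'\in\partial\Omega$. The standard empirical loss is

$$
\mathcal R_S(v)=\frac1N\sum_{i=1}^N|\mathcal Lv(x_i)-f(x_i)|^2+\frac1N\sum_{i=1}^N|v(x_i')-g(x_i')|^2.
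$$

**Theorem 6.1.** Suppose Assumption 1 holds and the solution satisfies $\|u\|_{\mathcal B}<B$.

1. Let $u_S$ minimize $\mathcal R_S$ over $\mathcal N_{m,B}$, and let $0<\delta<1/2$. With probability at least $1-\delta$,
$$
\|u_S-u\|_{H^1}^2\lesssim\Big(\frac1m+\frac{\log^3N+\log(1/\delta)}N\Big)^{\theta}.
$$
2. Suppose also that $\mathcal L=-\Delta+c(x)$, $V(h)\asymp h^\gamma$ and $\|u\|_{\mathcal B}+1<B$. For all large $m$, there is $v\in\mathcal N_{m,B}$ with
$$
\mathcal R_0(v)\lesssim m^{-1},\qquad\|v-u\|_{H^1}^2\gtrsim m^{-\theta}.
$$

*Proof.* We use Maurey's sampling argument. Given a representation (2.2) with $\|\mu\|\le B$, draw $m$ neurons independently from $|\mu|/\|\mu\|$, with outer weights $\pm\|\mu\|/m$ following the sign of $\mu$. The resulting network lies in $\mathcal N_{m,B}$. Its expected squared error is $O(1/m)$ in any Hilbert seminorm in which the neurons are uniformly bounded.

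For part 1, apply this to $u$ in the seminorm defined by the sample. It gives $\mathcal R_S(u_S)\lesssim1/m$.

The classes $\{\mathcal Le:\|e\|_{\mathcal B}\le2B\}$ and $\{e|_{\partial\Omega}:\|e\|_{\mathcal B}\le2B\}$ are uniformly bounded and have worst-case Rademacher complexity $O(N^{-1/2})$. Indeed, $\mathcal L$ applied to a neuron is a finite sum of products of a bounded function of $x$, a bounded function of $w$, and $\sigma^{(j)}(w\cdot x+\beta)$ with $j\le2$. The contraction lemma therefore applies, as in [1].

For such a class, Theorem 1 of Srebro, Sridharan and Tewari [20], applied to the square loss, gives

$$
\mathbb E F^2\le\frac2N\sum_iF(x_i)^2+C\,\frac{\log^3N+\log(2/\delta)}N
$$

simultaneously for all $F$ in the class, with probability at least $1-\delta/2$. Use this for both classes to bound $\mathcal R_0(u_S)$. Then apply Theorem 5.1(1) to $(u_S-u)/(2B)$.

For part 2, Theorem 3.1 gives $e$ with

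$$
\|e\|_{\mathcal B}\le1,\qquad\mathcal E_0(e)\lesssim m^{-1/2},\qquad\|e\|_{H^1}\gtrsim m^{-\theta/2}.
$$

Sample $u+e$ in $H^2(\Omega)$ to obtain $v\in\mathcal N_{m,B}$ with $\|v-u-e\|_{H^2}\lesssim m^{-1/2}$. The trace theorem gives the bound on the loss. Since $\theta<1$, the lower bound on the error survives for large $m$. ∎

The a priori bound for SSBE in [1] has order $m^{-1}+N^{-1/2}$, up to logarithms. Part 1 gives the standard loss a better dependence on $N$, although the gain comes from [20] and is not special to that loss.

Part 2 isolates the effect of the tangential penalty. On an admissible domain, at population loss of order $1/m$, it improves the worst-case squared $H^1$ error by a factor of order $m^{1/(7+\gamma)}$. This factor is $m^{1/7}$ on the cube and $m^{2/(d+12)}$ on the ball.

## 7. Conclusion

In the class for which the a priori theory of [1] is stated, the standard loss is Hölder stable in $H^1$ but, for $-\Delta+c$, never linearly stable. On admissible domains, the contact function determines both the gain of SSBE in $H^1$ and the limit of its control in $H^2$.

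Our lower bounds are proved for $-\Delta+c(x)$. They concern all networks with a given loss, and we do not claim that exact minimizers attain them. The constants depend on the dimension. We have not treated parabolic equations, and we do not know whether Theorem 5.1(2) holds for every convex domain when $d\ge4$.

## Appendix A. Barron Norm of a Rescaled Profile

*Proof of Lemma 2.5.* The Fourier transform $\widehat G$ is $C^2$, and its derivatives up to order two decay faster than any power. Fourier inversion in polar coordinates gives

$$
G(x)=\int_{S^{d-1}}F_\eta(\eta\cdot x)\,d\eta,\qquad
F_\eta(s)=(2\pi)^{-d}\operatorname{Re}\int_0^\infty\widehat G(t\eta)\,t^{d-1}e^{its}\,dt.
$$

The derivatives of $F_\eta$ up to order $k+1$ are bounded uniformly in $\eta$. Two integrations by parts give $|F_\eta^{(k+1)}(s)|\lesssim(1+s^2)^{-1}$. The boundary terms vanish because of the factor $t^{d+k}$.

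Write $T^{\mathsf T}\eta=\lambda w$, with $|w|=1$ and $0\le\lambda\le1/h$. The function $F(s)=F_\eta(\lambda(s-w\cdot x_0))$ satisfies

$$
\max_{j\le k}\|F^{(j)}\|_{L^\infty(\mathbb R)}+\|F^{(k+1)}\|_{L^1(\mathbb R)}\lesssim h^{-k}.
$$

Choose $b$ with $\Omega\subset B_b$. For $|s|\le b$, Taylor's formula gives

$$
F(s)=\sum_{j=0}^kF^{(j)}(-b)\frac{(s+b)^j}{j!}+\int_{-b}^bF^{(k+1)}(s')\,\sigma(s-s')\,ds'.
$$

On $[-b,b]$, the functions $\sigma(s+b+i)$, $0\le i\le k$, form a basis of the polynomials of degree at most $k$. Hence $F(w\cdot x)$ has a representation (2.2) of total variation $O(h^{-k})$. Integrate over $\eta$. ∎

## Appendix B. Construction of the Boundary Cutoffs

*Proof of Lemma 4.2.* Write $J=d-1=n+1$.

**General domains, and cases (a) and (b).** Let $W_t$ be the indicator of $\Omega_{t/2}$ mollified at scale $t/8$. It is supported in $\Omega_{t/4}$ and equals $1$ on $\Omega_t$. For $j\ge1$, its derivatives of order $j$ are $O(t^{-j})$ and vanish outside $\Omega\setminus\Omega_t$. The integral in the lemma is therefore at most

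$$
C_\zeta\big(t^J+|P\cap(\Omega\setminus\Omega_t)|\big).\tag{B.1}
$$

This is $O(1)$, which settles nonadmissible domains and case (a).

In case (b), $P$ is a line, and $P\cap(\Omega\setminus\Omega_t)$ is a union of boundedly many intervals and points. For convex $\Omega$ there are at most two, because $\Omega_t$ is convex. For bounded subanalytic $\Omega$, these sets form a globally subanalytic family in $(P,t)$, and the number of components in such a family is uniformly bounded [21]. Each interval has length at most $V(t)$, and $t^J\lesssim V(t)$. So (B.1) is $O(V(t))$.

**Case (c): reduction to one body.** Let $\rho_i$ be the Minkowski gauge of $D_i$ about an interior point. It is convex, smooth away from that point, and satisfies $|\rho_i-1|\asymp\operatorname{dist}(\cdot,\partial D_i)$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,c_1/2]$ and $1$ on $[c_1,\infty)$, where $c_1\in(0,1)$ is small. Set

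$$
W_t=\chi\Big(\frac{1-\rho_0}t\Big)+\sum_{i=1}^l\Big[\chi\Big(\frac{\rho_i-1}t\Big)-1\Big].
$$

For small $t$ the transition layers are disjoint, so $W_t$ has the required values and support.

It suffices to treat one term $\widetilde\chi((\rho-1)/t)$, where $\widetilde\chi'$ is supported in $[-1,1]$ and $\rho$ is one of the gauges, centered at the origin. By the Leibniz and chain rules,

$$
(t\partial_\nu)^J\Big[\zeta\,\widetilde\chi\Big(\frac{\rho-1}t\Big)\Big]
=t^J(\partial_\nu^J\zeta)\,\widetilde\chi\Big(\frac{\rho-1}t\Big)+\sum_{i=1}^Jt^{J-i}g_i\,\widetilde\chi^{(i)}\Big(\frac{\rho-1}t\Big).\tag{B.2}
$$

The $g_i$ are independent of $t$. On $\{\rho\ge1/2\}$, each of their derivatives is bounded uniformly in $\nu$. The first term integrates over $P$ to $O(t^J)=O(V(t))$.

The remaining terms vanish on $P$ outside the convex set $E=P\cap\{\rho\le1+t\}$, which we may assume nonempty. Let $x_*$ minimize $\rho$ on $P$, and put

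$$
\rho_*=\rho(x_*),\qquad\kappa=1-\rho_*\in[-t,1],\qquad\Lambda=\max(\kappa,t).
$$

**Volume of the section.** We claim that

$$
|E|\lesssim(\Lambda/t)^nV(t).\tag{B.3}
$$

If $\rho_*\le1/2$, this follows from $V(t)\gtrsim t^n$. Otherwise, contract $E$ toward $x_*$ by the factor $c_2t/\Lambda$, where $c_2>0$ is a small constant. By convexity, $\rho_*\le\rho\le\rho_*+2c_2t$ on the contracted set.

Now dilate about the origin by $1/\rho_*\in(1/2,2)$. The result is a convex subset of a flat on which $1\le\rho\le1+4c_2t$. It lies within distance $t$ of $\partial\Omega$, so its volume is at most $V(t)$. This proves (B.3), and it finishes the proof when $\kappa\le2t$.

**Derivatives along rays.** Suppose $\kappa>2t$. For a unit vector $\eta$ parallel to $P$, let $F(s)=\rho(x_*+s\eta)-\rho_*$ for $s\ge0$. This function is convex and nondecreasing, with $F(0)=0$. On the support of the terms with $i\ge1$ in (B.2), we have $|F-\kappa|\le t$, so $F\asymp\kappa$ and $s\lesssim1$. We claim that there

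$$
sF'(s)\ge F(s),\qquad s^j|F^{(j)}(s)|\lesssim F(s)\quad(1\le j\le J).\tag{B.4}
$$

The first inequality is convexity. The second is immediate if $\rho_*\le1/2$, since then $F\gtrsim1$.

Let $\rho_*>1/2$. The finite contact assumption, compactness and homogeneity give an integer $q\ge J$ such that

$$
\sum_{j=1}^q|\partial_\eta^j\rho(x)|\gtrsim1\qquad(1/2\le\rho(x)\le1,\ |\eta|=1).
$$

Let $\sum_{j=1}^qa_js^j$ be the Taylor polynomial of $F$ at $0$, and put $S(s)=\sum_j|a_j|s^j$. For $s\le1$, equivalence of norms on polynomials and monotonicity of $F$ give

$$
s^q\lesssim S(s)\lesssim F(s)+s^{q+1}.
$$

Thus $S(s)\lesssim F(s)$ for $s\le s_1$, where $s_1>0$ is fixed and small. In this range,

$$
s^j|F^{(j)}(s)|\lesssim S(s)+s^{q+1}\lesssim F(s).
$$

For $s\ge s_1$, we have $F(s)\ge F(s_1)\gtrsim1$. This proves (B.4).

**Integration by parts.** Use polar coordinates on $P$ about $x_*$, and let $\mathcal DU=-(tU/F')'$. Integrating by parts $i-1$ times along each ray gives

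$$
\int_0^\infty\widetilde\chi^{(i)}\Big(\frac{F-\kappa}t\Big)g_i\,s^{n-1}\,ds
=\int_0^\infty\widetilde\chi'\Big(\frac{F-\kappa}t\Big)\,\mathcal D^{i-1}\big[g_is^{n-1}\big]\,ds.
$$

By (B.4), $|(1/F')^{(j)}|\lesssim s^{1-j}/\kappa$ for $j<J$. Hence

$$
|\mathcal D^{i-1}[g_is^{n-1}]|\lesssim(t/\kappa)^{i-1}s^{n-1}.
$$

Integrate over $\eta$, and use (B.3) and $\kappa\le1$. The $i$-th term of (B.2) contributes at most a constant times

$$
t^{J-i}(t/\kappa)^{i-1}|E|\lesssim(t/\kappa)^{J-1}(\kappa/t)^nV(t)=V(t).\qquad∎
$$

## Appendix C. The Square Function Estimate

*Proof of Lemma 4.3.* By the uniform cone property, $\Omega$ is a finite union of open sets $U$, each with a vector $\mathbf a$ such that

$$
x+t\mathbf a\in\Omega_{2t}\qquad(x\in U,\ 0<t\le t_0).
$$

It suffices to estimate $D^2e$ on one such $U$.

Let $\mathcal Q\subset B_{c_0/2}$ be an open cube centered at $0$. Choose $\varphi\in C_c^\infty(\mathcal Q-\mathbf a/2)$ with integral $1$ and vanishing moments of orders $1,\dots,2M-1$. The function $\Psi=-\operatorname{div}(x\varphi)$ satisfies $t\partial_t\varphi_t=\Psi_t$, and all its moments of order below $2M$ vanish.

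A test function on a cube with this property is a sum of derivatives of order $2M$ of test functions on the same cube. Thus

$$
\Psi=\sum_{|\alpha|=2M}(D^\alpha K^\alpha)(\cdot+\mathbf a/2),\qquad K^\alpha\in C_c^\infty(\mathcal Q).
$$

Put $\widetilde\varphi=\varphi(\cdot+\mathbf a/2)$, which is supported in $\mathcal Q-\mathbf a$. Then

$$
t\partial_t(\varphi_t*\varphi_t)=2t^{2M}\sum_\alpha\widetilde\varphi_t*D^\alpha(K^\alpha_t).
$$

Let $\partial^2$ be any second-order partial derivative. Since $\varphi_t*\varphi_t*e\to e$ in $H^2_{\mathrm{loc}}$, we have in $L^2(U)$

$$
\partial^2e=\partial^2(\varphi_{t_0}*\varphi_{t_0})*e-2\sum_\alpha\int_0^{t_0}(\partial^2\widetilde\varphi)_t*G_{\alpha,t}\,\frac{dt}t,
$$

where

$$
G_{\alpha,t}=\mathbf 1_{\Omega_t}\,t^{2M-2}D^\alpha(e*K^\alpha_t).
$$

The indicator may be inserted because, for $x\in U$, the outer convolution uses only points of $x+t\mathbf a+B_t\subset\Omega_t$. The first term likewise uses only values of $e$ in $\Omega$, so its $L^2(U)$ norm is $O(\|e\|_{L^2})$.

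Finally,

$$
\sup_\xi\int_0^\infty\big|\widehat{\partial^2\widetilde\varphi}(t\xi)\big|^2\,\frac{dt}t<\infty.
$$

By Plancherel's theorem and Cauchy–Schwarz, the squared $L^2$ norm of each integral over $t$ is at most $C\int_0^{t_0}\|G_{\alpha,t}\|_{L^2}^2\,dt/t$. Let $\mathcal K$ consist of the kernels $K^\alpha$ from all the sets $U$. ∎
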